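# The Price of Over- and Under-Exploration: Sharp Regret of Quantal Choice with Adaptive Reduction of Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much reward is lost when exploration fades at the wrong speed? We study this question for QCARE, the bandit model of Ding, Feng, and Rong, which perturbs the score of an arm pulled $k$ times by Gaussian noise of scale $(k+1)^{-\alpha}$. For $\alpha>1/2$, its worst-case regret was known only to lie between $T^{1-o(1)}$ and $T$. We prove that the exact order is $T/(\log T)^{1/(4\alpha-2)}$, and we find the leading constant for two arms when $\alpha\le1$. We also determine the regret on a fixed instance up to a constant factor, apart from one boundary case. It is either sublogarithmic or equal to $T$ times an explicit large-deviation factor. For $\alpha<1/2$, we find the instance-dependent constant, remove the logarithmic gap in the worst-case bound, and obtain the sharp dependence on the number of arms.

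## 1. Introduction

A decision maker who learns by trial must gradually stop trying. If exploration fades too slowly, poor alternatives keep being sampled. If it fades too quickly, a few unlucky outcomes can exclude the best alternative for a long time.

Ding, Feng, and Rong (2026), henceforth DFR, describe this choice with one parameter $\alpha$. Their model, *Quantal Choice with Adaptive Reduction of Exploration* (QCARE), coincides with Gaussian Thompson Sampling at $\alpha=1/2$. Their main theorems show that regret worsens gradually below this value and abruptly above it.

Those theorems leave much of the cost unmeasured. For $\alpha>1/2$, they give the same stated bounds for every $\alpha$ and do not decide whether worst-case regret is sublinear. For $\alpha<1/2$, the worst-case bounds differ by a factor $\sqrt{\log T}$. We therefore ask:

- *What is the exact order of the cost of under-exploration, and how does it depend on $\alpha$ and the rewards?*
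- *What is the exact cost of over-exploration, and how does it grow with the number of arms?*

### 1.1. Roadmap and Summary of Contributions

**Roadmap.** Section 2 discusses related work, and Section 3 defines the model. Section 4 states the results and explains the main ideas. Appendix A contains the proofs.

**Technical contributions.** Table 1 compares our results with Theorems 1–3 of DFR. The largest improvement is for $\alpha>1/2$, where we obtain matching bounds both on fixed instances and in the worst case.

**Table 1. Regret of QCARE with $N$ Arms, where $\ell=(2\log T)^{1/(2\alpha)}$**

| Regime | Regret | DFR | This paper |
|---|---|---|---|
| $\alpha<1/2$ | Instance-dependent | $\asymp\ell\sum_{i\ge2}\Delta_i^{1-1/\alpha}$ | $\sim\ell\sum_{i\ge2}\Delta_i^{1-1/\alpha}$ |
| $\alpha<1/2$ | Instance-independent | $\Omega(T^{1-\alpha})$, $O(T^{1-\alpha}\sqrt{\log T})$ | $\asymp\min\{T,N^\alpha T^{1-\alpha}\sqrt{\log N}\}$ |
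| $\alpha>1/2$ | Instance-dependent | $\Omega(T^{1-o(1)})$, $o(T)$ | $\asymp T\ell^{1/2-1/q}e^{-J\ell}$ |
| $\alpha>1/2$ | Instance-independent | $\Omega(T^{1-o(1)})$, $O(T)$ | $\asymp T/(\log T)^{1/(4\alpha-2)}$ |

*Note:* $\asymp$ means equality up to constant factors, and $\sim$ means that the ratio tends to one. The third row is stated for Bernoulli arms with means in $(0,1)$. Theorem 2 treats general rewards, and Section 4.1 defines $J$ and $q$.

## 2. Literature Review

**Thompson Sampling and perturbed scores.** At $\alpha=1/2$, Agrawal and Goyal (2017) prove worst-case upper and lower bounds of order $\sqrt{NT\log N}$. We use their comparison of selection probabilities (Lemma 1(a)) and their type of hard instance for Theorem 1(ii). Kim and Tewari (2019) study other perturbation laws. Fan and Glynn (2022) and Han (2026) obtain precise limits for pull counts. In these stochastic-bandit results, the noise decays as the inverse square root of the pull count.

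**Insufficient exploration.** Fan and Glynn (2021) use the change of measure of Lai and Robbins (1985) to show how poor early rewards from the best arm cause large regret. Our fixed-instance lower bound uses this idea. Their results identify exponents, whereas we need accuracy up to a constant factor. For the matching upper bound we use the tilting estimate of Bahadur and Ranga Rao (1960).

Chen and Lu (2023) give upper bounds for deterministic bonuses proportional to $(\log t/k)^\tau$ with $\tau>1/2$. Banihashem et al. (2023) bound the probability that myopic agents abandon the best arm. QCARE never abandons an arm permanently, so the length of each lock-in matters.

**Small-gap limits.** Kuang and Wager (2024) derive diffusion limits for gaps of order $T^{-1/2}$. Our Brownian limit arises at a different scale, with gaps that are negative powers of $\log T$.

## 3. The Multi-Armed Bandit Problem and QCARE

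**Formulation.** An instance $\Theta$ has $N\ge2$ independent arms, each with i.i.d. rewards in $[0,1]$. As in DFR, the best arm is unique. We order the means as $\mu_1>\mu_2\ge\dots\ge\mu_N$ and put $\Delta_i=\mu_1-\mu_i$. If $a(t)$ is the arm pulled in period $t$, the two notions of regret are
$$
\mathcal R^\Theta(T)=\mathbb E\sum_{t=1}^T\Delta_{a(t)},\qquad \mathcal R(T)=\sup_\Theta\mathcal R^\Theta(T).
$$

**The policy.** Let $k_i(t)$ count the pulls of arm $i$ before period $t$. Let $S_{i,s}$ be the sum of its first $s$ rewards, and set $m_{i,s}=S_{i,s}/(s+1)$ and $\hat\mu_i(t)=m_{i,k_i(t)}$. QCARE pulls the arm with the largest score
$$
\theta_i(t)=\hat\mu_i(t)+\frac{\epsilon_{it}}{(k_i(t)+1)^\alpha},
$$
where the shocks $\epsilon_{it}$ are i.i.d. standard normal and independent of the rewards. Throughout,
$$
L=\sqrt{2\log T},\qquad \ell=L^{1/\alpha}.
$$

## 4. Sharp Characterizations of QCARE

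### 4.1. The Regret Landscape

**Over-exploration.** We begin with $\alpha<1/2$.

**Theorem 1.** *Let $0<\alpha<1/2$.*

*(i) (Instance-dependent regret) For every instance, as $T\to\infty$,*
$$
\mathcal R^\Theta(T)\sim\ell\sum_{i\ge2}\Delta_i^{1-1/\alpha}.\tag{1}
$$

*(ii) (Instance-independent regret) Put $H=\min\{T,N^\alpha T^{1-\alpha}\sqrt{2\log N}\}$. There are absolute constants $c,C>0$ such that $cH\le\mathcal R(T)\le CH$ for all $N\ge2$ and $T\ge1$. Moreover, $\mathcal R(T)/H\to1$ as $N\to\infty$, uniformly in $T$ and $\alpha$.*

**Under-exploration on a fixed instance.** Let $b$ be the essential infimum of a reward $X$ of arm 1. Define
$$
\psi(\lambda)=\log\mathbb Ee^{-\lambda X},\qquad I(x)=\sup_{\lambda\ge0}\{-\lambda x-\psi(\lambda)\},
$$
$$
F(u)=u\,I(\mu_2-u^{-\alpha}),\qquad J=\inf_{u>0}F(u).
$$

**Proposition 1.** *Let $\alpha>1/2$ and $b<\mu_2$. Then $0<J<\infty$, and $J$ is attained at finitely many points, near which $F$ is analytic. Let $q\ge2$ be the largest order of a zero of $F-J$. For a given instance, $q=2$ for all $\alpha\ge1$ and all but finitely many $\alpha\in(1/2,1)$.*

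**Theorem 2.** *Fix $\alpha>1/2$ and an instance $\Theta$.*

*(i) If $b<\mu_2$, then as $T\to\infty$,*
$$
\mathcal R^\Theta(T)\asymp T\,\ell^{1/2-1/q}\,e^{-J\ell}.
$$

*(ii) If $b>\mu_2$, then (1) holds. In particular, $\mathcal R^\Theta(T)=o(\log T)$.*

Part (i) covers every instance in DFR's Theorem 3. When $q=2$, the order is simply $T\exp\{-J(2\log T)^{1/(2\alpha)}\}$. Part (ii) shows that fast reduction is beneficial when the best arm's rewards stay above the second-best mean.

**Under-exploration in the worst case.** For a standard Brownian motion $B$, define
$$
W=\sup_{v\ge0}\{B(v)-v^\alpha\},\qquad \kappa=\sup_{d>0}d\,\mathbb P(W>d),\qquad \delta=\tfrac12(8\log T)^{-1/(4\alpha-2)}.
$$
Let $\rho=1$ if $\alpha\le1$, and $\rho=1-1/N$ otherwise.

**Theorem 3.** *Fix $\alpha>1/2$ and $N\ge2$. Then $0<\kappa\le\mathbb EW<\infty$, and*
$$
\rho\kappa\le\liminf_{T\to\infty}\frac{\mathcal R(T)}{T\delta}\le\limsup_{T\to\infty}\frac{\mathcal R(T)}{T\delta}\le\min\{(N-1)\kappa,\ \mathbb EW\}.
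$$
*Hence $\mathcal R(T)\asymp T/(\log T)^{1/(4\alpha-2)}$. If $N=2$ and $\alpha\le1$, then $\mathcal R(T)\sim\kappa T\delta$.*

The limiting constants lie between $\kappa/2$ and $\mathbb EW$ for every $N$. At $\alpha=1$ we have $\mathbb P(W>d)=e^{-2d}$, so with two arms
$$
\mathcal R(T)\sim\frac{T}{8e\sqrt{2\log T}}.
$$

### 4.2. Key Proof Steps and Intuition

The largest shock in $T$ periods is about $L$. A pull count $s$ with
$$
m_{1,s}+L(s+1)^{-\alpha}<\mu_2
$$
therefore acts as a *trap* for the best arm. A trap at $s\approx u\ell$ requires an empirical mean near $\mu_2-u^{-\alpha}$, which has probability roughly $e^{-\ell F(u)}$. This explains $J$.

For small gaps, ordinary sampling error suffices. The standard error $1/(2\sqrt s)$ equals $Ls^{-\alpha}$ when both equal $\delta$. This explains the scale in Theorem 3.

A trap holds only if a competitor already has a reliably high score. Showing that this happens with the right probability is the main work in both lower bounds. For Theorem 3, we first show that arm 1 falls far behind with probability at least $\rho$ when all means are tied. We then show that this deficit survives a small advantage in its mean.

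## 5. Conclusion

We have determined the worst-case regret order of QCARE for every $\alpha\ne1/2$. We have also determined the instance-dependent order, except when $\alpha>1/2$ and $b=\mu_2$. That boundary case remains open, as do the leading constants not identified in Theorems 1–3.

## Appendix A. Proofs

### A.1. Preliminaries

Draw all rewards in advance. Let $\mathcal F_{t-1}$ be generated by all rewards and by the shocks before period $t$. Constants $c,C>0$ may change from line to line and never depend on $T$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $\bar\Phi=1-\Phi$ and $G=\Phi/\bar\Phi$. Since $(\log G)'(z)\ge\phi(z)/\bar\Phi(|z|)\ge1/2$, this inequality and the usual Gaussian tail bound give
$$
G(z-r)\le G(z)e^{-r/2}\quad(r\ge0),\qquad G(z)\le C(1+z)e^{z^2/2}\quad(z\ge0).\tag{A.1}
$$
Also, $G(0)=1$, $T\bar\Phi(L)\le1$, and $T\bar\Phi(L)\to0$. Define $M_t=\max_i\theta_i(t)$ and
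$$
Z_s(y)=(s+1)^\alpha(y-m_{1,s}),
$$
$$
A_s(y)=\#\{t\le T:k_1(t)=s,\ a(t)\ne1,\ M_t\le y\},\qquad A(y)=\sum_{s=0}^{T-1}A_s(y).
$$

**Lemma 1 (Counting pulls).** *Let $\alpha>0$.*

*(a) Given all rewards, the expectation of $A_s(y)$ is at most $\min\{T,G(Z_s(y))\}$.*

*(b) Let $i\ge2$ and $\eta,g>0$. Given arm 1's rewards, the expected number of periods $t\le T$ with $a(t)=i$ and $M_t>\mu_i+\eta+g$ is at most $(L/g)^{1/\alpha}+1/(2\eta^2)+1$.*

**Proof of Lemma 1.** (a) Condition on $\mathcal F_{t-1}$ with $k_1(t)=s$. Let $p$ be the probability that all scores other than $\theta_1(t)$ are at most $y$. The period contributes to $A_s(y)$ with probability at most $p\,\Phi(Z_s(y))$. Arm 1 is pulled with probability at least $p\,\bar\Phi(Z_s(y))$. Sum over $t$, noting that arm 1 is pulled at most once from count $s$.

(b) Such a pull from count $s$ requires $L(s+1)^{-\alpha}>g$, or $m_{i,s}>\mu_i+\eta$, or $\epsilon_{it}>L$. The first holds for at most $(L/g)^{1/\alpha}$ counts. For the second, Hoeffding's inequality gives
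$$
\sum_{s\ge0}\mathbb P(m_{i,s}>\mu_i+\eta)\le\sum_{s\ge1}e^{-2s\eta^2}\le\frac1{2\eta^2}.\tag{A.2}
$$
The third occurs at most once in expectation. ∎

We need two further facts. First, as DFR observe, requiring all other shocks to be negative gives
$$
\mathbb P(a(t)=i\mid\mathcal F_{t-1})\ge2^{1-N}\bar\Phi\Big((k_i(t)+1)^\alpha\big(\max_j\hat\mu_j(t)-\hat\mu_i(t)\big)\Big).\tag{A.3}
$$
This is bounded away from zero while $k_i(t)$ is fixed. Thus every arm is pulled infinitely often almost surely, even when means are tied.

Second, let $\mathcal E(t_0)$ be the event that

- $|\epsilon_{it}|\le2\sqrt{\log t}$ for all $i$ and $t>t_0$, and
- $|m_{j,s}-\mu_j|\le s^{-2/5}$ for all $j\ge2$ and $s\ge\sqrt{t_0}$.

Union bounds give $\mathbb P(\mathcal E(t_0))\uparrow1$. If $\alpha>1/2$ and $t_0$ is large, then on $\mathcal E(t_0)$,
$$
t>t_0,\quad j\ge2,\quad k_j(t)\ge\frac t{2N}\quad\Longrightarrow\quad\theta_j(t)\ge\mu_j-t^{-1/3}.\tag{A.4}
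$$

### A.2. Proof of Theorem 1

For $\alpha<1/2$, we have $Z_s(\mu_1)\le1+(s\mu_1-S_{1,s})_+/\sqrt{s+1}$. Hence $\mathbb P(Z_s(\mu_1)>1+v)\le e^{-2v^2}$ for $v\ge0$. By (A.1), $\mathbb EG(Z_s(\mu_1))$ is bounded by an absolute constant. Lemma 1(a) and (A.1) then give
$$
\mathbb EA(\mu_1-x)\le C\sum_{s=0}^{T-1}e^{-x(s+1)^\alpha/2}\qquad(x\ge0).\tag{A.5}
$$

**Step 1: Upper bound in (i).** Fix $0<\eta<\Delta_2/2$. Lemma 1(b) with $g=\Delta_i-2\eta$ yields
$$
\mathbb Ek_i(T+1)\le\ell(\Delta_i-2\eta)^{-1/\alpha}+\mathbb EA(\mu_1-\eta)+O(1).\tag{A.6}
$$
The middle term is bounded by (A.5). Divide by $\ell$, let $T\to\infty$, and then let $\eta\to0$.

**Step 2: Lower bound in (i).** This step holds for every $\alpha>0$. By the strong law, there is an almost surely finite time $\tau$ after which $\max_j\hat\mu_j(t)-\hat\mu_i(t)\le\Delta_i+\eta$. Put $h=\lfloor((1-\eta)L/(\Delta_i+\eta))^{1/\alpha}\rfloor$. By (A.3),
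$$
\begin{aligned}
h&\ge\mathbb E\sum_{t\le T}\mathbb P(a(t)=i\mid\mathcal F_{t-1})\mathbf 1\{k_i(t)<h\}\\
&\ge2^{-N}T\,\bar\Phi((1-\eta)L)\;\mathbb P(\tau\le T/2,\ k_i(T+1)<h).
\end{aligned}
$$
Since $T\bar\Phi((1-\eta)L)$ grows at least as a positive power of $T$, we get $\mathbb P(k_i(T+1)\ge h)\to1$. Letting $\eta\to0$ completes (i).

**Step 3: Upper bound in (ii).** All constants in this step are absolute. If $T<N$, then $H=T$, so assume $T\ge N$. Put
$$
\zeta=\sqrt{2\log N},\qquad z=\zeta+\sqrt\zeta,\qquad w_t=(k_{a(t)}(t)+1)^{-\alpha},\qquad V=N^\alpha T^{1-\alpha}.
$$

Consider first the periods with $\Delta_{a(t)}\le zw_t$. For arm $i$, these are its first $k_i'$ pulls for some $k_i'$, and $\Delta_ik_i'\le z(k_i')^{1-\alpha}$. By concavity, their total cost is at most $zV$.

In every other period, $a(t)\ne1$ and
$$
\frac{\Delta_{a(t)}}{1+\sqrt\zeta}\le\Delta_{a(t)}-\zeta w_t\le(\mu_1-M_t)_++(\hat\mu_{a(t)}(t)-\mu_{a(t)})_++w_tY_t,
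$$
where $Y_t=\max_j(\epsilon_{jt}-\zeta)_+$. We bound the expected sum of each term over these periods.

- By (A.5), the first contributes at most $\int_0^\infty\mathbb EA(\mu_1-x)\,dx\le CT^{1-\alpha}$.
- By (A.2), the second contributes at most $\int_0^\infty\min\{T,N/(2x^2)\}\,dx=\sqrt{2NT}\le\sqrt2\,V$.
- For the third, $\mathbb P(Y_t>v)\le Ne^{-(\zeta+v)^2/2}\le e^{-v^2/2}$, so $\mathbb EY_t^3\le C$. Concavity gives $\sum_tw_t^{3/2}\le4N^{3\alpha/2}T^{1-3\alpha/2}$. Hölder's inequality bounds the contribution by $CV$.

Thus $\mathcal R(T)\le\min\{T,(\zeta+C\sqrt\zeta)V\}\le(1+C\zeta^{-1/2})H$.

**Step 4: Lower bound in (ii).** Here $o(1)$ refers to $N\to\infty$ and is uniform in $T$ and $\alpha$. Fix $\eta\in(0,1/2)$ and put
$$
u=\Big\lceil\frac{(1+\eta)T}{N-1}\Big\rceil,\qquad\Delta=\min\{1,(1-2\eta)\zeta u^{-\alpha}\}.
$$
Let arm 1 always pay $\Delta$, and let all other arms pay zero.

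In every period $t\le T$, at least $\eta(N-1)/(1+\eta)$ suboptimal arms have $k_j(t)+1\le u$. With conditional probability $1-o(1)$, one of them has a shock above $(1-\eta)\zeta$ while $\epsilon_{1t}\le\eta\zeta$. If $k_1(t)+1\ge u$, that arm outscores arm 1. Hence $\mathbb Ek_1(T+1)\le u-1+o(1)T=o(1)T$, and the regret is $(1-o(1))\Delta T$.

If $\Delta=1$, then $\Delta T\ge H$. Otherwise $u\ge((1-2\eta)\zeta)^2\to\infty$, so $u\le(1+\eta+o(1))T/N$ and
$$
\Delta T\ge(1-2\eta)(1+\eta+o(1))^{-1/2}H.
$$
Since $\eta$ is arbitrary, this proves the limit. It also proves $\mathcal R(T)\ge H/2$ for $N$ above an absolute constant.

For the remaining $N$, take $\Delta=T^{-\alpha}$. Arm 1 loses whenever $\epsilon_{1t}\le0$ and $\epsilon_{2t}>1$. Thus $\mathcal R(T)\ge\bar\Phi(1)T^{1-\alpha}/2\ge cH$. ∎

### A.3. Proofs of Proposition 1 and Theorem 2

For $x\in(b,\mu_1)$, the supremum defining $I(x)$ is attained at the unique $\lambda=\lambda(x)>0$ with $-\psi'(\lambda)=x$. On this interval, $I$ is analytic, $I'=-\lambda$, and $I''>0$. Let $\mathbb Q_x$ tilt each reward of arm 1 by the density $e^{-\lambda X-\psi(\lambda)}$. Its mean under $\mathbb Q_x$ is $x$.

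**Proof of Proposition 1.** Put $u_b=(\mu_2-b)^{-1/\alpha}>1$. The function $F$ is infinite below $u_b$, right-continuous at $u_b$ (possibly with value $\infty$), and analytic above it. With $x=\mu_2-u^{-\alpha}$,
$$
F'(u)=I(x)-\alpha\lambda u^{-\alpha},\qquad F''(u)=\alpha(\alpha-1)\lambda u^{-\alpha-1}+\alpha^2I''(x)u^{-2\alpha-1}.\tag{A.7}
$$
As $x\downarrow b$, we have $\lambda\to\infty$ and $I(x)/\lambda=-x-\psi(\lambda)/\lambda\to0$. So $F'<0$ just above $u_b$. Also, $F(u)\ge uI(\mu_2)$ with $I(\mu_2)>0$. Therefore $0<J<F(u_b)$, and the minimizers form a nonempty compact subset of $(u_b,\infty)$. By analyticity there are finitely many.

If $\alpha\ge1$, then $F''>0$. In general,
$$
F'(u)=\lambda u^{-\alpha}(h(x)-\alpha),\qquad h(x)=\frac{I(x)}{\lambda(x)(\mu_2-x)}.
$$
Thus $q>2$ requires a point with $h(x)=\alpha$ and $h'(x)=0$. The analytic function $h$ does not depend on $\alpha$, and it tends to $0$ at $b$ and to $\infty$ at $\mu_2$. It therefore has finitely many critical points in the compact set $h^{-1}([1/2,1])$. ∎

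Write $\Psi(v)=v^{1/2-1/q}e^{-Jv}$ and $\Lambda(z)=\sum_{s\ge0}\mathbb P(Z_s(\mu_2)\ge z)$.

**Lemma 2 (Expected number of traps).** *If $\alpha>1/2$ and $b<\mu_2$, then $\Lambda(z)\le C\Psi(z^{1/\alpha})$ for all large $z$.*

**Proof of Lemma 2.** Put $v=z^{1/\alpha}$, $u_s=(s+1)/v$, and $x_s=\mu_2-u_s^{-\alpha}$. The $s$th event is $S_{1,s}\le(s+1)x_s$. Since $S_{1,s}\ge bs\ge0$, it requires $s+1\ge v$ and $x_s\ge b-1/v$. Hence it requires $u_s\ge u_b-o(1)$.

Uniformly for $x$ in a compact subset of $(b,\mu_1)$, with $U=S_{1,s}-(s+1)x$,
$$
\mathbb P(U\le0)=e^{-(s+1)I(x)-\psi(\lambda)}\,\mathbb E_{\mathbb Q_x}[e^{\lambda U};U\le0]\le\frac{Ce^{-(s+1)I(x)}}{\sqrt{s+1}}.\tag{A.8}
$$
Indeed, the Berry–Esseen theorem gives every unit interval probability $O((s+1)^{-1/2})$ under $\mathbb Q_x$. Summing over the intervals $(-j-1,-j]$ with weights $e^{-\lambda j}$ proves the inequality.

Choose $u_->u_b$ below all minimizers and so close to $u_b$ that $x_-=\mu_2-u_-^{-\alpha}$ satisfies $u_bI(x_-)>J$. By (A.8) at $x_-$, the terms with $u_s\le u_-$ total $O(ve^{-(J+c)v})$.

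The other terms total at most $Cv^{-1/2}\sum_{u_s>u_-}e^{-vF(u_s)}$. In a small neighborhood of each minimizer $u^*$, we have $F(u)\ge J+c|u-u^*|^q$. Outside these neighborhoods, $F(u)\ge J+cu$. The points $u_s$ have spacing $1/v$, so the sum is $O(v^{1-1/q}e^{-Jv})$. ∎

**Proof of Theorem 2(i).** We proceed in three steps.

**Step 1: Upper bound.** Let $y=\mu_2+2T^{-1/4}$. Lemma 1, with $\eta=g=T^{-1/4}$, gives
$$
\mathcal R^\Theta(T)\le\sum_{s\ge0}\mathbb E\min\{T,G(Z_s(y))\}+O(\sqrt T\log T).
$$
For $s>L^3$, split according to whether $m_{1,s}<(\mu_1+\mu_2)/2$. Hoeffding's inequality and (A.1) bound the summand by $Te^{-cs}+e^{-cs^\alpha}$. These terms total $O(1)$.

For $s\le L^3$ and large $T$, we have $Z_s(y)\le Z_s(\mu_2)+1/L$. Put $z_j=L-(2\log L+j)/L$ for $j\ge0$, and let $j^*$ be the last index with $z_j\ge L/2$. For $j\le j^*$,
$$
G(z_j+1/L)\le CTe^{-j/2},\qquad z_j^{1/\alpha}\ge\ell-CL^{1/\alpha-2}(2\log L+j).
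$$
Since $1/\alpha<2$, Lemma 2 gives $\Lambda(z_j)\le C\Psi(\ell)e^{j/4}$ for large $T$. Partitioning the values of $Z_s(\mu_2)$ at the points $z_j$ bounds the remaining sum by
$$
T\Lambda(z_0)+CT\sum_{j<j^*}e^{-j/2}\Lambda(z_{j+1})+(L^3+1)\,G(L/2+2/L)=O(T\Psi(\ell)).
$$
Here, and for the earlier error terms, we use $T\Psi(\ell)=T^{1-o(1)}$.

**Step 2: A trap forms with probability at least $c\Psi(\ell)$.** Let $u^*$ be a zero of $F-J$ of order $q$. Choose $0<c_0\le(u^*)^{-\alpha}/2$ such that every mean below $\mu_2$ is at most $\mu_2-2c_0$. Define the stopping time
$$
s^*=\inf\{s:m_{1,s}+L(s+1)^{-\alpha}<\mu_2-1/\ell\}.
$$
For $|u-u^*|\le\ell^{-1/q}$, let $E_u$ be the event that
$$
|s^*-u\ell|\le K\sqrt\ell\qquad\text{and}\qquad m_{1,s}\le\mu_2-c_0\ \text{ for }s_0\le s\le s^*.
$$
Put $x=\mu_2-u^{-\alpha}$. We claim that $\mathbb Q_x(E_u)\ge1/2$ for large $T$, with constants $s_0$ and $K$ independent of $u$ and $T$.

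For large $s_0$, Hoeffding's inequality gives $m_{1,s}\le\mu_2-c_0$ for all $s\ge s_0$ with $\mathbb Q_x$-probability at least $3/4$. Kolmogorov's inequality gives $|S_{1,s}-sx|\le C\sqrt\ell$ for all $s\le2u^*\ell$, also with probability at least $3/4$. With $r=(s+1)/\ell$, the condition defining $s^*$ forces $r>1$ and reads
$$
S_{1,s}-(s+1)x<\ell r(u^{-\alpha}-r^{-\alpha})-r.
$$
For $r\in[1,2u^*]$, the quantity $r(u^{-\alpha}-r^{-\alpha})$ has the sign of $r-u$ and magnitude at least $c|r-u|$. On the Kolmogorov event, the condition therefore first holds within $K\sqrt\ell$ of $u\ell$. This proves the claim.

The likelihood ratio $d\mathbb P/d\mathbb Q_x$ at $s^*$ is $\exp(\lambda S_{1,s^*}+s^*\psi(\lambda))$. By minimality of $s^*$,
$$
S_{1,s^*}\ge S_{1,s^*-1}\ge s^*(\mu_2-1/\ell)-L(s^*)^{1-\alpha}.
$$
On $E_u$, the logarithm of the ratio is thus at least $\ell f(s^*/\ell)-C$, where
$$
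f(r)=(\lambda\mu_2+\psi(\lambda))r-\lambda r^{1-\alpha}.
$$
By (A.7) and the choice of $u$,
$$
f(u)=-F(u)\ge-J-C/\ell,\qquad|f'(u)|=|F'(u)|\le C\ell^{-1/2}.
$$
Since $f''$ is bounded near $u^*$, Taylor's theorem gives $\ell f(s^*/\ell)\ge-J\ell-C$. The event $E_u$ is determined at $s^*$, so $\mathbb P(E_u)\ge ce^{-J\ell}$.

We can choose at least $c\ell^{1/2-1/q}$ admissible values of $u$ spaced $3K/\sqrt\ell$ apart. Their events are disjoint, so their union $E$ has probability at least $c\Psi(\ell)$.

**Step 3: The trap holds with constant probability.** For a large constant $t_0$, let $E'$ be the intersection of three events:

- $\mathcal E(t_0)$;
- $\epsilon_{2t}>0\ge\epsilon_{it}$ for all $i\ne2$ and $t\le t_0$;
- $\epsilon_{1t}\le L$ for all $t\le T$.

The first two are independent and have positive probability. The third has probability tending to one. Hence $\mathbb P(E')\ge c$ for large $T$. Moreover, $E'$ is independent of $E$.

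On $E\cap E'$, the first $t_0$ pulls go to arm 2. We show by induction that, for $t_0<t\le T$,
$$
M_t\ge\mu_2-t^{-1/3}\qquad\text{and}\qquad k_1(t+1)\le s^*.
$$
Assume this for all periods strictly between $t_0$ and $t$. Call arm 1 and the arms with mean below $\mu_2$ *weak*.

Suppose a weak arm was pulled before $t$ from a count $s\ge\sqrt{t_0}$. Its estimate was at most $\mu_2-c_0$, and its score was at least $\mu_2-c_0/2$. Thus $2\sqrt{\log t}\,(s+1)^{-\alpha}\ge c_0/2$, which implies
$$
s+1\le16c_0^{-2}\log t.\tag{A.9}
$$
Each weak arm therefore has at most $\sqrt{t_0}+1+16c_0^{-2}\log t$ pulls. For large $t_0$, some arm with mean $\mu_2$ has at least $t/(2N)$ pulls. Now (A.4) gives the bound on $M_t$.

Suppose next that $k_1(t)=s^*$. If $t<\ell^3$, pulling arm 1 would require (A.9) with $s=s^*\asymp\ell$, which is impossible for large $T$. If $t\ge\ell^3$, then $\theta_1(t)<\mu_2-1/\ell\le M_t$. This completes the induction.

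Consequently, $\mathcal R^\Theta(T)\ge\Delta_2(T-C\ell)\,\mathbb P(E)\mathbb P(E')\ge cT\Psi(\ell)$. ∎

**Proof of Theorem 2(ii).** The lower bound is Step 2 of Appendix A.2. Inequality (A.6) holds for every $\alpha$, so it suffices to show that $\mathbb EA(y)=o(\ell)$ for each fixed $y<\mu_1$.

Put $y_0=(b+\mu_2)/2$. Since $m_{1,s}\ge bs/(s+1)$, the sum $\sum_sG(Z_s(y_0))$ is bounded by a deterministic constant. Apply Lemma 1 at level $y_0$. Given arm 1's rewards, the expected number of suboptimal pulls is then at most $C\ell$. The same bound, with a larger $C$, holds for the time arm 1 spends at any one count $s$.

In each such period, $\theta_1(t)\le y$ has conditional probability $\Phi(Z_s(y))$. Using Lemma 1(a) for $s<s_0$ gives
$$
\mathbb EA(y)\le\sum_{s<s_0}G((s+1)^\alpha)+C\ell\sum_{s\ge s_0}\mathbb E\Phi(Z_s(y)).
$$
The last series converges by Hoeffding's inequality. Divide by $\ell$, let $T\to\infty$, and then let $s_0\to\infty$. ∎

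### A.4. Proof of Theorem 3

Put $n=(2L)^{2/(2\alpha-1)}$, so that $\delta=1/(2\sqrt n)=Ln^{-\alpha}$. Define
$$
D=\sup_{s\ge0}\{\mu_1-m_{1,s}-(L-1)(s+1)^{-\alpha}\}.
$$
By the strong law, $D\ge0$ almost surely.

**Lemma 3 (Depth of the trap).** *We have $0<\kappa\le\mathbb EW<\infty$. Uniformly over reward laws,*
$$
\mathbb ED\le(\mathbb EW+o(1))\delta,\qquad\sup_{x>0}x\,\mathbb P(D\ge x)\le(\kappa+o(1))\delta.
$$

**Proof of Lemma 3.** Let $r$ be a power of two and put $w=r/n$. Suppose the expression defining $D$ exceeds $x\delta$ for some $s$ with $r\le s+1<2r$. Then
$$
s\mu_1-S_{1,s}\ge\sqrt r\,\big(\tfrac12xw^{1/2}+cw^{1/2-\alpha}-1\big).
$$
By Hoeffding's maximal inequality, this has probability at most
$$
C\exp\{-c(x^2w+w^{1-2\alpha})\}.\tag{A.10}
$$
For $x\ge1$, the quantity $x^2w+w^{1-2\alpha}$ is at least both $x^{2-1/\alpha}$ and $w+w^{1-2\alpha}$. Averaging these two bounds and summing over $r$ gives
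$$
\mathbb P(D>x\delta)\le Ce^{-cx^{2-1/\alpha}},\tag{A.11}
$$
uniformly over reward laws. For any fixed $x>0$, the sum of (A.10) over $w\notin[\varepsilon,1/\varepsilon]$ also tends to zero uniformly as $\varepsilon\to0$.

Take any sequence of horizons tending to infinity and any corresponding reward laws. Pass to a subsequence along which arm 1's standard deviation converges to $\sigma\le1/2$. Donsker's theorem for uniformly bounded triangular arrays applies on $\varepsilon n\le s\le n/\varepsilon$. Together with the preceding truncation, it gives
$$
D/\delta\ \Rightarrow\ \sup_{u>0}\{2\sigma B(u)/u-u^{-\alpha}\}.
$$
By time inversion, the limit has the law of $\sup_{v\ge0}\{2\sigma B(v)-v^\alpha\}$, which is at most $W$. Both uniform bounds follow from (A.11) and the portmanteau theorem.

Taking $\sigma=1/2$ shows that $\mathbb EW<\infty$. Markov's inequality gives $\kappa\le\mathbb EW$, and $W\ge B(1)-1$ gives $\kappa>0$. ∎

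**The upper bound.** Put $\eta=\delta^2$. For $x\in[3\eta,1]$, let $\Gamma_x$ count the periods $t\le T$ with $\Delta_{a(t)}\ge x$, and set $y=\mu_1-x+2\eta$. By Lemma 1(b), the expected number of these periods with $M_t>y$ is bounded by a power of $\log T$.

On $\{D<x-2\eta\}$, we have $Z_s(y)<L-1$ for every $s$. Since $y\le\mu_1-\eta$, Lemma 1(a), Hoeffding's inequality, and (A.1) give
$$
\begin{aligned}
\mathbb E[A(y);D<x-2\eta]&\le G(L-1)\sum_s\mathbb P(m_{1,s}<\mu_1-\eta/2)+\sum_se^{-\eta(s+1)^\alpha/4}\\
&\le C\eta^{-2}\,LTe^{-L}=o(T\delta).
\end{aligned}
$$
Thus, uniformly in $x$ and the instance,
$$
\mathbb E\Gamma_x\le T\,\mathbb P(D\ge x-2\eta)+o(T\delta).
$$
Integrating gives $\mathcal R^\Theta(T)=\int_0^1\mathbb E\Gamma_x\,dx\le T\,\mathbb ED+o(T\delta)$.

Alternatively, take $x=\Delta_i$. Each suboptimal arm contributes at most $T\sup_{x>0}x\,\mathbb P(D\ge x)+o(T\delta)$, which also holds trivially if $\Delta_i<3\eta$. Lemma 3 now gives both upper bounds.

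**The lower bound.** We first study a *tied instance*. Arm 1 is Bernoulli$(1/2)$. The other arms always pay $1/2$ if $\alpha\le1$, and are Bernoulli$(1/2)$ if $\alpha>1$. Call arm $i$ *starved* if
$$
\liminf_{t\to\infty}\frac{\log(k_i(t)+1)}{\log t}=0.
$$
Let $\mathcal S$ be the event that arm 1 is starved.

**Lemma 4 (Starvation under ties).** *In the tied instance, $\mathbb P(\mathcal S)\ge\rho$.*

**Proof of Lemma 4.** For positive integers $p$ and $t_0$, let $\mathcal A_i$ be the event that $\mathcal E(t_0)$ holds and $t\le k_i(t)^p$ for all $t>t_0$. These events increase with $p$ and $t_0$. Up to a null set, their union is the event that arm $i$ is not starved. On $\mathcal A_i$, for all large $r$,
$$
k_i(t)\ge r\quad\Longrightarrow\quad|\theta_i(t)-\hat\mu_i(t)|\le2\sqrt{p\log r}\;r^{-\alpha}<\tfrac12r^{-1/2}.\tag{A.12}
$$

*Case 1: $\alpha\le1$.* We show that $\mathbb P(\mathcal A_1)=0$. Two facts hold almost surely.

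- For infinitely many $r$, we have $m_{1,s}\le1/2-r^{-1/2}$ throughout $r\le s\le2r$. Donsker's theorem bounds the probability for each large $r$ away from zero, and the Hewitt–Savage zero–one law gives the claim.
- For all large $r$, every block of $r$ consecutive periods in $[1,(2r)^p]$ contains at least $r/10$ periods with $\epsilon_{2t}\ge1$. This follows from $\bar\Phi(1)>1/10$, Hoeffding's inequality, and the Borel–Cantelli lemma.

Work on $\mathcal A_1$ and take a large $r$ with both properties. While $r\le k_1(t)\le2r$, we have $t\le(2r)^p$ and $\theta_1(t)<1/2-r^{-1/2}/2$. Because $\alpha\le1$, a shock $\epsilon_{2t}\ge1$ gives $\theta_2(t)\ge1/2$. The competitors therefore receive at least $r/10$ pulls before arm 1 reaches count $2r$.

One competitor then has at least $r/(10N)$ pulls. As long as $k_1(t)=2r$, its score is at least $1/2-O(r^{-\alpha}\sqrt{\log r})>\theta_1(t)$. So arm 1 is never pulled again, contradicting $\mathcal A_1$.

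*Case 2: $\alpha>1$.* We show that $\mathbb P(\mathcal A_i\cap\mathcal A_j)=0$ for $i\ne j$. Then at most one arm is not starved, and symmetry gives $\mathbb P(\mathcal S)\ge1-1/N$.

Let $\mathcal G_r$ be generated by all shocks, the first $r$ rewards of arms $i$ and $j$, and all rewards of the other arms. It determines which of $i,j$ first reaches $r$ pulls. Call that arm $i'$ and the other $j'$. Consider the event
$$
\mathcal B_r=\Big\{\inf_{s\ge r}m_{i',s}\ge\tfrac12-2r^{-1/2},\quad m_{j',2r}\le\tfrac12-3r^{-1/2}\Big\}.
$$
On $\mathcal A_i\cap\mathcal A_j\cap\mathcal B_r$, inequality (A.12) prevents any pull of $j'$ from count $2r$. This intersection is therefore empty for large $r$.

Suppose $S_{i,r}=S_{j,r}=r/2$. Given $\mathcal G_r$, the two conditions in $\mathcal B_r$ are independent. By the Hájek–Rényi inequality, the first fails with probability at most $r\sum_{s>r}1/(4s^2)\le1/4$. By the central limit theorem, the second has probability bounded below for large $r$.

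Recurrence of the planar random walk gives $S_{i,r}=S_{j,r}=r/2$ infinitely often. Hence, almost surely, $\mathbb P(\mathcal A_i\cap\mathcal A_j\mid\mathcal G_r)\le1-c$ infinitely often. By Lévy's zero–one law, these conditional probabilities converge to the indicator of $\mathcal A_i\cap\mathcal A_j$. That event is therefore null. ∎

Fix $d>0$. Form $\Theta_T$ from the tied instance by multiplying every competitor's rewards by $1-2d\delta$, and keep the same shocks. All competitors now have mean $\mu_2=1/2-d\delta$. Their estimation errors only shrink, so (A.4) holds with an almost surely finite $t_0$ independent of $T$.

**Step 1: Dips delay arm 1.** Call $s$ a *dip* if $m_{1,s}\le1/2-s^{-1/2}$. We use the almost sure central limit theorem (Lacey and Philipp 1990). If $U_s$ are partial sums of i.i.d. variables with mean zero and variance one, then for every $x$,
$$
\frac1{\log r}\sum_{s\le r}\frac{\mathbf 1\{U_s\le x\sqrt s\}}s\to\Phi(x)\quad\text{almost surely.}
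$$
Apply it to $U_s=2S_{1,s}-s$ and $x=-2$. Almost surely there is an $r_0$ such that every interval $(r,r^2]$ with $r\ge r_0$ contains a dip.

Enlarge $r_0$ as needed, independently of $T$, and take $T$ so large that $d\delta\le n^{-1/4}/2$. In $\Theta_T$, let $s\in[r_0,\sqrt n]$ be a dip. If $k_1(t)=s$ and $s^2\le t\le s^{12}$, then
$$
\theta_1(t)\le\mu_2-\tfrac12s^{-1/2}+2\sqrt{12\log s}\;s^{-\alpha}<\mu_2-s^{-2/3}\le\mu_2-t^{-1/3}.
$$
Some competitor has at least $t/(2N)$ pulls, so it beats arm 1 by (A.4). We conclude that
$$
k_1(s^2)\le s\quad\Longrightarrow\quad k_1(s^{12})\le s.\tag{A.13}
$$

**Step 2: Starvation carries over to $\Theta_T$.** On $\mathcal S$, the tied process has a time $t$ with $k_1(t)\le t^{1/4}$ and $t^{1/4}\ge r_0$. A dip $s_1\in(t^{1/4},t^{1/2}]$ then satisfies $k_1(s_1^2)\le s_1$. Scores are almost surely never tied. Hence, for all large $T$, the process in $\Theta_T$ makes the same choices through period $s_1^2$.

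Choose successive dips $s_{j+1}\in(s_j,s_j^2]$. While $s_j\le\sqrt n$, induction using (A.13) gives
$$
k_1(s_{j+1}^2)\le k_1(s_j^{12})\le s_j\le s_{j+1}.
$$
The last such $s_j$ exceeds $n^{1/4}$. Thus, almost surely on $\mathcal S$, for all large $T$,
$$
k_1(\lceil n^3\rceil)\le\sqrt n\quad\text{in }\Theta_T.\tag{A.14}
$$

**Step 3: The final trap.** Fix $\varepsilon\in(0,1)$. Let $E_T$ be the event that some $s\in[\varepsilon n,n/\varepsilon]$ satisfies
$$
m_{1,s}+L(s+1)^{-\alpha}<\mu_2-1/n.
$$
Suppose that $E_T$ and (A.14) hold, and that $\epsilon_{1t}\le L$ for all $t\le T$. For large $T$, arm 1 can reach this count $s$ only after period $n^3$. While it is there, (A.4) gives a competitor a score of at least $\mu_2-1/n$. Hence $k_1(T+1)\le n/\varepsilon$, and so
$$
\mathcal R(T)\ge d\delta\,(T-n/\varepsilon)\,\big(\mathbb P(\mathcal S\cap E_T)-o(1)\big).
$$

The event $\mathcal S$ does not depend on $T$. It can be approximated in probability by events involving finitely many rewards and shocks. Conditioning on such an event does not change the Donsker limit of arm 1's rewards. Therefore
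$$
\liminf_{T\to\infty}\mathbb P(\mathcal S\cap E_T)\ge\mathbb P(\mathcal S)\;\mathbb P\Big(\max_{\varepsilon\le u\le1/\varepsilon}\{B(u)/u-u^{-\alpha}\}>d\Big).
$$
Let $\varepsilon\to0$, and apply time inversion and Lemma 4. This gives
$$
\liminf_{T\to\infty}\frac{\mathcal R(T)}{T\delta}\ge\rho\,d\,\mathbb P(W>d).
$$
Taking the supremum over $d$ completes the proof of Theorem 3. ∎
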